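\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand\ZZ{\mathbb{Z}}
\newcommand\DD{\mathbb{D}}
\newcommand\TT{\mathbb{T}}
\newcommand\PP{\mathbb{P}}
\newcommand\EE{\mathbb{E}}
\newcommand\Nev{\mathcal{N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Outliers of Kac polynomials do not require independent coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Butez showed that the largest root of a Kac polynomial with i.i.d.\ coefficients does not, in general, approach the unit circle. We determine how far this phenomenon extends. Among stationary sequences of non-zero coefficients with a logarithmic moment, there is exactly one family of exceptions: $a_{2k}=u\lambda^k$, $a_{2k+1}=v\lambda^k$, with $|u|=|v|$ and $|\lambda|=1$. This follows from a deterministic lower bound. If a sequence of subexponential growth is locally far from this family at a positive proportion of indices, then a positive proportion of its partial sums have a root outside a fixed neighborhood of the closed unit disk. The constants are uniform but not effective. We also characterize the power series for which the largest modulus of a root of the partial sums tends to the radius of convergence $1$ along a set of density one. Finally, for stationary coefficients as above which are ergodic, and either non-deterministic or aperiodic with finitely many values, the limit process has almost surely infinitely many outliers.
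\end{abstract}

\section{Introduction}

Let $a_0,a_1,\dots$ be complex numbers, random or not, with $a_0\neq0$, and set
\[ P_n(z)=\sum_{k=0}^n a_kz^k, \qquad x^{(n)}=\max\{|z| : P_n(z)=0\}. \]
When $a_n=0$, we count a root at infinity and set $x^{(n)}=\infty$. For i.i.d.\ coefficients, the $P_n$ are the Kac polynomials. Ibragimov and Zaporozhets \cite{IZ} proved that their roots equidistribute on the unit circle exactly when $\EE\log(1+|a_0|)<\infty$. This behavior of the bulk of the roots has a deterministic explanation. The power series whose partial sums have equidistributed roots were characterized by Carlson and Bourion, and Fern\'andez \cite{Fer} derived the equidistribution for Kac polynomials from their criterion.

The extreme roots behave differently. Butez \cite{But} proved that, for i.i.d.\ non-zero coefficients with a logarithmic moment and a non-constant modulus, $x^{(n)}$ converges in distribution. He also bounded its tail from below by the probability that $|a_0|$ is small. Some roots, the \emph{outliers}, thus remain at a positive distance from the circle. The bound uses independence to make one coefficient much smaller than its neighbor. In this note we ask which property of the coefficients is really responsible for the outliers, and we give a deterministic answer.

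Some assumption is needed. We say that $(a_k)$ is \emph{twisted two-periodic} if
\begin{equation}\label{twisted}
a_{2k}=u\lambda^k, \qquad a_{2k+1}=v\lambda^k, \qquad |u|=|v|\neq0, \quad |\lambda|=1.
\end{equation}
In this case all the roots of $P_{2k+1}(z)=(u+vz)\sum_{j\leq k}(\lambda z^2)^j$ lie on the unit circle, and we will see that $x^{(n)}\to1$. We measure the local distance to this family by
\[ \Delta_n=\left|\,\Big|\frac{a_{n-1}}{a_n}\Big|-1\right|+\left|\frac{a_na_{n-3}}{a_{n-1}a_{n-2}}-1\right|, \]
with $\Delta_n=\infty$ if $n<3$ or if one of the four coefficients vanishes. A sequence is of the form \eqref{twisted} if and only if $\Delta_n=0$ for all $n\geq3$. We say that a sequence converges \emph{in density} if it converges along a set of integers of density one.

\begin{theorem}[Main result]\label{main}
Let $(a_k)_{k\geq0}$ be complex numbers with $a_0\neq0$.
\begin{enumerate}
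\item For every $\varepsilon>0$ there exists $\delta>0$, depending only on $\varepsilon$, with the following property. If $N\geq1/\delta$ and $\max_{k\leq N}|a_k|\leq e^{\delta N}|a_0|$, then
\[ \#\{1\leq n\leq N : \Delta_n>\varepsilon\}\geq\varepsilon N \quad\Longrightarrow\quad \#\{1\leq n\leq N : x^{(n)}>1+\delta\}\geq\delta N. \]

\item Assume that $\limsup|a_n|^{1/n}\leq1$, and let $M_n=\max_{1\leq j\leq n}|a_{n-j}/a_n|^{1/j}$, with $M_n=\infty$ if $a_n=0$. Then $x^{(n)}\to1$ in density if and only if $\Delta_n\to0$ and $M_n\to1$ in density.
\end{enumerate}
\end{theorem}

\noindent For example, for an arbitrary sequence of signs, $x^{(n)}\to1$ in density if and only if the identity $a_na_{n-1}a_{n-2}a_{n-3}=1$ holds on a set of density one. The constant $\delta$ comes from a compactness argument, and we have no explicit value for it.

The sufficiency in point (2) is a routine application of Hurwitz's theorem. The new statement is the lower bound (1). It applies to coefficients that all have the same modulus, or that are all close to $1$, so it cannot come from one exceptionally small coefficient. Nor does it hold for each degree separately: for the Thue--Morse signs, the polynomial $P_{2^k-1}(z)=\prod_{j<k}(1-z^{2^j})$ has no outlier.

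The largest root of the partial sums of a power series is a classical object. Clunie and Erd\H{o}s \cite{CE} studied how large $\liminf x^{(n)}$ can be, and Buckholtz and Shaw \cite{BSh} related the behavior of $x^{(n)}$ to the growth of the function. We are not aware of an earlier description of the series for which $x^{(n)}$ tends to the radius of convergence, even in density.

\subsection*{Random coefficients.}

Let $(a_k)_{k\in\ZZ}$ be a strictly stationary sequence such that
\begin{equation}\label{moment}
\PP(a_0=0)=0 \qquad\text{and}\qquad \EE\log(1+|a_0|)<\infty.
\end{equation}
By the Borel--Cantelli lemma, $\limsup_{|k|\to\infty}|a_k|^{1/|k|}\leq1$ almost surely. Hence the series $Q(z)=\sum_{j\geq0}a_{-j}z^j$ converges in the open unit disk $\DD$. We define the limit process of outliers, counted with multiplicity, and its largest modulus by
\[ \chi=\{1/w : w\in\DD,\ Q(w)=0\}, \qquad x^{(\infty)}=\max\big(\{1\}\cup\{|z| : z\in\chi\}\big). \]
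The sequence is called \emph{deterministic} if $a_1$ is almost surely a measurable function of $(a_k)_{k\leq0}$.

\begin{theorem}[Stationary case]\label{stationary}
Let $(a_k)_{k\in\ZZ}$ be a stationary sequence satisfying \eqref{moment}.
\begin{enumerate}
\item The roots of $P_n$ in $\{|z|>1\}$ converge in distribution to $\chi$ for the vague topology, and $x^{(n)}$ converges in distribution to $x^{(\infty)}$.

\item For every $\varepsilon>0$ there exists $c>0$, depending only on $\varepsilon$, such that
\[ \PP(\Delta_3>\varepsilon)\geq\varepsilon \quad\Longrightarrow\quad \PP(x^{(\infty)}\geq1+c)\geq c. \]

\item We have $x^{(\infty)}=1$ almost surely if and only if $(a_k)$ is almost surely twisted two-periodic.

\item Assume that $(a_k)$ is ergodic, and that either it is not deterministic, or it takes finitely many values and is not periodic. Then $\chi$ is almost surely infinite. If moreover $\EE\log^2(1+|a_0|)<\infty$, then $\sum_{z\in\chi}\log|z|=\infty$ almost surely.
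\end{enumerate}
\end{theorem}

\noindent Point (1) is proved as in \cite{But}. Point (4) covers all non-constant i.i.d.\ sequences satisfying \eqref{moment}, but also the Thue--Morse, Rudin--Shapiro and Sturmian processes with values $\pm1$, which have zero entropy. Theorem \ref{main} also tells us how many consecutive coefficients must be independent to force outliers, even without stationarity.

\begin{corollary}[Four coefficients]\label{four}
Let $(a_k)_{k\geq0}$ be identically distributed non-constant random variables satisfying \eqref{moment}.
\begin{enumerate}
\item If any four consecutive coefficients are independent, then $x^{(n)}$ does not converge to $1$ in probability. If $|a_0|$ is not constant, four can be replaced by two.

\item There is a stationary sequence of uniform signs, any three consecutive ones being independent, for which $x^{(n)}\to1$ almost surely.
\end{enumerate}
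\end{corollary}

The results we know on outliers, or on zeros of random series in $\DD$, rely on independence or on a Gaussian structure. Butez and Garc\'ia-Zelada \cite{BGZ} extended the convergence in \cite{But} to other polynomial bases with i.i.d.\ coefficients. For independent coefficients, the existence of infinitely many zeros was studied by Nazarov, Nishry and Sodin \cite{NNS} and by Dostoglou and Valettas \cite{DV}. Shirai \cite{Shi} studied the density of the zeros for stationary Gaussian coefficients. As in \cite{NNS}, we reach the zeros through Jensen's formula and the integrability of the logarithm of the series. The difference is that we obtain this integrability from recurrence alone (Lemma \ref{logint}).

The closest work in spirit is that of Breuer and Simon \cite{BS}. They build on ideas of Kotani and Remling in spectral theory, and they trace part of their approach back to Agmon. They show that if a series with bounded coefficients is bounded in $L^1$ on arcs approaching an arc of the circle, then the two halves of each two-sided limit of its coefficients define analytic continuations of each other, up to sign. They deduce natural boundaries for non-deterministic coefficients, and recover them for aperiodic finite-valued ones. Lemma \ref{reflection} is an analogue of their theorem for the Nevanlinna class, and the two cases of Theorem \ref{stationary}(4) are modeled on theirs. A natural boundary does not imply the existence of a zero, as the Thue--Morse product shows.

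\section{Proofs of the results}

The proof goes as follows. A sequence without outliers gives, in the limit, a stationary model in which all the tails of a power series are zero-free. Schottky's theorem bounds the growth of its coefficients, and recurrence then prevents the series from being often very small. It follows that the forward and backward series are outer functions with the same modulus on the circle. This makes the sequence symmetric, up to conjugation, about every half-integer, and two such symmetries give \eqref{twisted}.

We write $m$ for the uniform probability measure on the unit circle $\TT$. We use the following standard facts \cite[Chapter~2]{Dur}. A holomorphic function $f$ on $\DD$ belongs to the Nevanlinna class $\Nev$ if the non-decreasing function $r\mapsto\int\log^+|f(r\zeta)|\,dm(\zeta)$ is bounded. It then has radial limits $f(\zeta)$ almost everywhere, and $\log|f|\in L^1(m)$ unless $f\equiv0$. In particular, $f$ is determined by its boundary values. It is \emph{outer} if $\log|f|$ is the Poisson integral of its boundary values. The Smirnov class $\Nev^+\subset\Nev$ is the vector space of quotients of a bounded holomorphic function by a bounded outer function. If $f\in\Nev^+$ and $f(0)=0$, then $f(z)/z\in\Nev^+$. Every non-zero $f\in\Nev^+$ satisfies
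\begin{equation}\label{smirnov}
\log|f(0)|\leq\int_\TT\log|f|\,dm,
\end{equation}
with equality if and only if $f$ is outer.

We also use Schottky's theorem in the form given by Ahlfors \cite{Ahl}: a holomorphic function $g$ on $\DD$ which omits the values $0$ and $1$ satisfies
\begin{equation}\label{schottky}
\log|g(z)|\leq\frac{1+|z|}{1-|z|}\,\big(7+\log^+|g(0)|\big).
\end{equation}
Our first two lemmas are deterministic and of a classical nature.

\begin{lemma}\label{growth}
Let $F(z)=\sum_{j\geq0}b_jz^j$ be holomorphic on $\DD$, with $b_0=1$.
\begin{enumerate}
\item If $|F(z)|\leq e^{K/(1-|z|)}$ on $\DD$, then $|b_j|\leq e^{(2K+1)\sqrt j}$ for all $j$.
\item If $F$ omits $0$ and $1$ on $\DD\setminus\{0\}$, then $|F(z)|\leq e^{28/(1-|z|)}$, and hence $|b_j|\leq e^{57\sqrt j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), use Cauchy's estimate on the circle of radius $r=1-1/(2\sqrt j)\geq1/2$, for which $r^{-j}\leq e^{\sqrt j}$. For (2), let $g$ be the holomorphic square root of $F$ with $g(0)=-1$. It omits $0$ and $1$ on the whole disk, and we apply \eqref{schottky}.
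\end{proof}

\begin{lemma}\label{small}
For every $K\geq1$ there exists $C_K>0$ with the following property. If $N\geq2$ and $p$ is a polynomial of degree at most $N$ with $p(0)=1$ and $\max_\TT|p|\leq e^{K\sqrt N}$, then
\[ m\big\{\zeta\in\TT : \log|p(\zeta)|<-C_KN^{4/5}\big\}\leq N^{-2}. \]
\end{lemma}

\begin{proof}
We use Cartan's minimum modulus estimate \cite[Chapter~I, Theorem~11]{Lev}. There is an absolute constant $C_0$ such that, if $g$ is holomorphic near $\{|z-w|\leq2eR\}$, $g(w)=1$ and $0<\eta<1$, then
\[ \log|g(z)|\geq-\log(C_0/\eta)\,\log\max_{|\xi-w|\leq2eR}|g(\xi)| \]
for all $|z-w|\leq R$ outside a union of disks whose radii have sum at most $\eta R$.

Let $H=K\sqrt N$, $q=\lceil N^{1/4}\rceil$ and $R=2\pi/q$, and cut $\TT$ into $q$ closed arcs of length $R$. Since $\int\log|p|\,dm\geq0$ and $\log|p|\leq H$ on $\TT$, each arc contains a point $w$ with $\log|p(w)|\geq-qH$. By the maximum principle, $|p(z)|\leq e^H\max(1,|z|)^N$ everywhere. Therefore
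\[ \log\max_{|\xi-w|\leq2eR}\frac{|p(\xi)|}{|p(w)|}\leq H+2eRN+qH=O(KN^{3/4}). \]
We apply Cartan's estimate to $p/p(w)$ with $\eta=1/(2\pi N^2)$. It gives $\log|p|\geq-O(KN^{3/4}\log N)$ on the arc, outside the exceptional disks. A disk of radius $s$ meets $\TT$ in a set of $m$-measure at most $s$. The exceptional sets of the $q$ arcs thus have total measure at most $q\eta R=N^{-2}$.
\end{proof}

The limit models arising from Theorem \ref{main} have stationary \emph{ratios}, but need not be stationary themselves. We therefore work on the set $\Omega$ of sequences $b=(b_k)_{k\in\ZZ}$ of non-zero complex numbers such that
\[ b_0=1 \qquad\text{and}\qquad \limsup_{|k|\to\infty}|b_k|^{1/|k|}\leq1. \]
The normalized shift $T$ is the bijection of $\Omega$ whose iterates are $(T^nb)_k=b_{n+k}/b_n$, $n\in\ZZ$. For $b\in\Omega$ and $z\in\DD$, let
\[ F_b(z)=\sum_{k\geq0}b_kz^k, \qquad G_b(z)=\sum_{k\geq0}b_{-k-1}z^k. \]
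For $n\geq1$ we have
\begin{align}
F_b(z)-b_nz^nF_{T^nb}(z)&=\sum_{k=0}^{n-1}b_kz^k, \label{forward}\\
b_{-n}z^{-n}F_{T^{-n}b}(z)-F_b(z)&=\sum_{k=1}^{n}b_{-k}z^{-k}. \label{backward}
\end{align}
For $K\geq1$, let $A_K=\{b\in\Omega : |b_j|\leq e^{K\sqrt j}\text{ for all }j\geq0\}$. In the next three lemmas, $\PP$ is an arbitrary $T$-invariant probability measure on $\Omega$, not necessarily ergodic.

\begin{lemma}[Logarithmic integrability]\label{logint}
For every $K\geq1$,
\[ \sup_{0<r<1}\ \EE\left(\mathbf 1_{A_K}(b)\int_\TT\big(\log^-|F_b(r\zeta)|\big)^{6/5}\,dm(\zeta)\right)<\infty. \]
\end{lemma}

\begin{proof}
Fix $r<1$ and $N\geq2$, and let $L_N=C_{K+1}N^{4/5}+K\sqrt N+1$. For $\zeta\in\TT$, define
\[ E_\zeta=\{b\in A_K : |F_b(r\zeta)|<e^{-L_N}\}, \qquad E'_\zeta=\{b\in E_\zeta : T^nb\notin E_\zeta\text{ for }1\leq n\leq N\}. \]
The sets $T^{-j}E'_\zeta$, $0\leq j\leq N$, are pairwise disjoint and have the same probability. Hence $\PP(E'_\zeta)\leq1/N$.

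If $b\in E_\zeta\setminus E'_\zeta$, then $T^nb\in E_\zeta$ for some $1\leq n\leq N$. By \eqref{forward}, the polynomial $p_{b,n}(z)=\sum_{k<n}b_kr^kz^k$ then satisfies
\begin{equation}\label{tiny}
|p_{b,n}(\zeta)|\leq\big(1+e^{K\sqrt N}\big)e^{-L_N}<\exp\big(-C_{K+1}N^{4/5}\big).
\end{equation}
For fixed $b\in A_K$ and $n\leq N$, we have $p_{b,n}(0)=1$ and $\max_\TT|p_{b,n}|\leq Ne^{K\sqrt N}\leq e^{(K+1)\sqrt N}$. By Lemma \ref{small}, the set of $\zeta$ satisfying \eqref{tiny} has measure at most $N^{-2}$. Summing over $n$ and using Fubini's theorem, we get
\[ (\PP\otimes m)\big\{(b,\zeta) : b\in A_K,\ \log^-|F_b(r\zeta)|>L_N\big\}\leq\frac1N+N\cdot N^{-2}=\frac2N. \]
As $L_N=O_K(N^{4/5})$, the tail of $\mathbf 1_{A_K}\log^-|F_b(r\zeta)|$ at level $t$ is $O_K(t^{-5/4})$, uniformly in $r$. This proves the lemma because $6/5<5/4$.
\end{proof}

\begin{lemma}[Reflection]\label{reflection}
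For almost every $b$ such that $F_b\in\Nev$, we have $G_b\in\Nev^+$ and
\[ \zeta G_b(\zeta)=-F_b(\bar\zeta) \qquad\text{for almost every }\zeta\in\TT. \]
\end{lemma}

\begin{proof}
The set $\Omega_0=\{b : F_b\in\Nev\}$ is $T$-invariant by \eqref{forward}. Let $\mathcal L$ be the space of measurable functions $\varphi$ on $\TT$, modulo null sets, such that $\|\varphi\|=\int\log(1+|\varphi|)\,dm<\infty$. With the distance $\|\varphi-\psi\|$, it is a complete separable metric space, and multiplication by scalars is jointly continuous. For $b\in\Omega_0$, the function $\varphi_b(\zeta)=F_b(\bar\zeta)$ belongs to $\mathcal L$. The map $b\mapsto\varphi_b$ is measurable, since each $b\mapsto\|\varphi_b-\psi\|$ is. Finite Borel measures on $\mathcal L$ are tight, so it is enough to prove the lemma for almost every $b$ in
\[ B=\{b\in\Omega_0 : \varphi_b\in\mathcal C\}, \]
where $\mathcal C\subset\mathcal L$ is a fixed compact set.

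We first show that, for almost every $b\in B$,
\begin{equation}\label{return}
T^{-n}b\in B \quad\text{and}\quad |b_{-n}|\leq2 \qquad\text{for infinitely many }n\geq1.
\end{equation}
This is a version of the recurrence argument of Kesten and Atkinson, see \cite{Atk}. For $\ell\geq1$, let $B_\ell$ be the set of $b\in B$ such that $|b_{-n}|>2$ whenever $n\geq\ell$ and $T^{-n}b\in B$. By Birkhoff's theorem, for almost every $b\in B_\ell$, the times $0=t_0<t_1<\cdots$ at which $T^{-t}b\in B_\ell$ have positive density, so that $t_i=O(i)$. Since $t_{(i+1)\ell}-t_{i\ell}\geq\ell$, the definition of $B_\ell$ applied to $T^{-t_{i\ell}}b$ gives $|b_{-t_{(i+1)\ell}}|>2|b_{-t_{i\ell}}|$. This exponential growth is impossible in $\Omega$. Hence $\PP(B_\ell)=0$ for all $\ell$, which proves \eqref{return}.

Fix $b\in B$ satisfying \eqref{return}. By compactness, there are $n_i\to\infty$ and $\psi\in\mathcal L$ such that the functions $\psi_i=b_{-n_i}\varphi_{T^{-n_i}b}$ satisfy $\sum_i\|\psi_i-\psi\|<\infty$. Then $\psi_i\to\psi$ almost everywhere, and the function
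\[ W=(1+|\varphi_b|)(1+|\psi|)\prod_i(1+|\psi_i-\psi|) \]
satisfies $\log W\in L^1(m)$ and $W\geq1+|\varphi_b|+|\psi_i|$ for all $i$. Let $h$ be a bounded outer function with $|h|=1/W$ on $\TT$. Taking radial limits at $\bar\zeta$ in \eqref{backward} and multiplying by $h(\zeta)$, we obtain
\begin{equation}\label{fourier}
h(\zeta)\sum_{k=1}^{n_i}b_{-k}\zeta^k=\zeta^{n_i}h(\zeta)\psi_i(\zeta)-h(\zeta)\varphi_b(\zeta).
\end{equation}
We compare the Fourier coefficients of a fixed order $j$. By dominated convergence, $h\psi_i\to h\psi$ in $L^1(m)$. By the Riemann--Lebesgue lemma, the coefficient of the right-hand side of \eqref{fourier} therefore tends to that of the bounded function $-h\varphi_b$. The coefficient of the left-hand side vanishes if $j<0$, and equals the $j$-th Taylor coefficient of $h(z)zG_b(z)$ if $0\leq j\leq n_i$. Thus $h(z)zG_b(z)$ is a bounded holomorphic function with boundary values $-h\varphi_b$. Dividing by $h$ gives the lemma.
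\end{proof}

\begin{lemma}[Rigidity]\label{rigidity}
If $F_b$ has almost surely no zero in $\DD$, then $|b_1|=1$ and $b_3=b_1b_2$ almost surely.
\end{lemma}

\begin{proof}
Almost surely, both $F_b$ and $F_{Tb}$ are zero-free. Since $F_b(z)-1=b_1zF_{Tb}(z)$, Lemma \ref{growth} gives $\PP(A_{57})=1$. The function $\log|F_b|$ is harmonic and vanishes at the origin, so
\begin{equation}\label{mean}
\int\log^+|F_b(r\zeta)|\,dm(\zeta)=\int\log^-|F_b(r\zeta)|\,dm(\zeta), \qquad r<1.
\end{equation}
By Lemma \ref{logint} and monotone convergence, $F_b\in\Nev$ almost surely.

By the same lemma, the functions $\log^-|F_b(r\zeta)|$ are uniformly integrable for $\PP\otimes m$. They therefore converge to $\log^-|F_b(\zeta)|$ in $L^1(\PP\otimes m)$ as $r\to1$. Along some sequence $r_i\to1$, this convergence holds in $L^1(m)$ for almost every $b$. Fatou's lemma, applied to the left-hand side of \eqref{mean}, then gives $\int_\TT\log|F_b|\,dm\leq0$. Together with Lemma \ref{reflection} and \eqref{smirnov}, this yields
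\begin{equation}\label{chain}
\log|b_{-1}|=\log|G_b(0)|\leq\int_\TT\log|G_b|\,dm=\int_\TT\log|F_b|\,dm\leq0.
\end{equation}
Since $(Tb)_{-1}=1/b_1$, we get $\log|b_1|\geq0$ almost surely. The Birkhoff averages of $\log|b_1|$ are $n^{-1}\log|b_n|$, and their limit is non-positive on $\Omega$. Hence $|b_1|=1$ almost surely, and by invariance $|b_k|=1$ for all $k$. Both inequalities in \eqref{chain} are thus equalities.

The first equality says that $G_b$ is outer. The second one, with \eqref{mean}, gives
\[ \int\log^+|F_b(r_i\zeta)|\,dm(\zeta)\longrightarrow\int_\TT\log^+|F_b|\,dm. \]
By Scheff\'e's lemma, the positive parts also converge in $L^1(m)$, so $\log|F_b(r_i\,\cdot)|\to\log|F_b|$ in $L^1(m)$. Passing to the limit in the Poisson formula for $\log|F_b(r_iz)|$ shows that $F_b$ is outer.

By Lemma \ref{reflection}, the outer functions $\overline{G_b(\bar z)}$ and $F_b(z)$ have the same modulus on $\TT$, so they are proportional. Comparing their first two Taylor coefficients gives $\overline{b_{-2}/b_{-1}}=b_1$. As all the $b_k$ have modulus one, this reads $b_{-1}/b_{-2}=b_1$. The same identity for $T^2b$ is $b_1=b_3/b_2$.
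\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
When $a_n\neq0$, we write
\[ R_n(z)=\frac{z^nP_n(1/z)}{a_n}=\sum_{j=0}^n\frac{a_{n-j}}{a_n}z^j. \]
The zeros of $R_n$ are the inverses of the roots of $P_n$. If $a_{n-1}\neq0$ as well, then
\begin{equation}\label{recursion}
R_n(z)=1+\frac{a_{n-1}}{a_n}\,zR_{n-1}(z).
\end{equation}
If $t>0$ and $\max(x^{(n)},x^{(n-1)})\leq t$, point (2) of Lemma \ref{growth} therefore applies to $R_n(z/t)$, and
\begin{equation}\label{coeff}
|a_{n-j}/a_n|\leq t^je^{57\sqrt j}, \qquad 0\leq j\leq n.
\end{equation}

\paragraph{Proof of 1.}
Suppose that the statement fails for some $\varepsilon>0$. There is then a sequence of counterexamples with $\delta\to0$, and hence $N\to\infty$. All limits below are taken along this sequence. We replace $a_k$ by $(1+\delta)^ka_k$. This divides the roots and the ratios $a_{n-1}/a_n$ by $1+\delta$, and leaves the second term of $\Delta_n$ unchanged. For $\delta$ small enough, the new coefficients satisfy
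\begin{equation}\label{counter}
\max_{k\leq N}|a_k|\leq e^{2\delta N}|a_0|, \qquad \#\{1\leq n\leq N : \Delta_n>\varepsilon/2\}\geq\varepsilon N,
\end{equation}
and $x^{(n)}\leq1$ for all but at most $\delta N$ indices $1\leq n\leq N$. Call $n$ \emph{good} if $2\leq n\leq N$ and $\max(x^{(n)},x^{(n-1)})\leq1$. All but $o(N)$ indices in $\{1,\dots,N\}$ are good.

\emph{The limit model.} Let $\mathcal K$ be the set of zero-free holomorphic functions $F$ on $\DD$ with $F(0)=1$ and $|F(z)|\leq e^{28/(1-|z|)}$. By the theorems of Montel and Hurwitz, it is a compact metrizable space for locally uniform convergence. For $n\in\ZZ$, set $f_n=R_n$ if both $n$ and $n-1$ are good, and $f_n(z)=1+z$ otherwise. By Lemma \ref{growth}, $f_n\in\mathcal K$. Let $\nu_N$ be the law on $\mathcal K^\ZZ$ of $(f_{n-k})_{k\in\ZZ}$, where $n$ is uniform in $\{1,\dots,N\}$. After passing to a subsequence, $\nu_N$ converges weakly to a shift-invariant probability measure $\nu$.

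Denote the coordinates on $\mathcal K^\ZZ$ by $\Phi_k$, and let $\rho_k=\Phi_k'(0)$. The relation
\[ \Phi_k(z)=1+\rho_kz\Phi_{k+1}(z) \]
defines a closed set, whose $\nu_N$-measure tends to $1$ by \eqref{recursion}. It thus holds $\nu$-almost surely for all $k$. Consequently, the Taylor coefficients of $\Phi_0$ are $b_j=\rho_0\cdots\rho_{j-1}$. They satisfy $|b_j|\leq e^{57\sqrt j}$ by Lemma \ref{growth}.

\emph{The limit model has no exponential drift.} Let $n_1<\dots<n_s$ be the good indices. The product of the moduli of the roots of $P_{n_1}$ is $|a_0/a_{n_1}|\leq1$. By \eqref{counter},
\[ -2\delta N\leq\log\left|\frac{a_{n_1}}{a_{n_s}}\right|=\sum_{i=2}^s\log\left|\frac{a_{n_{i-1}}}{a_{n_i}}\right|. \]
By \eqref{coeff} with $t=1$, each term is at most $57(n_i-n_{i-1})$. The sum of the gaps $n_i-n_{i-1}\geq2$ is at most twice the number of indices in $\{1,\dots,N\}$ which are not good. The corresponding terms therefore contribute at most $o(N)$. The remaining terms add up exactly to $\sum_{n=1}^N\log|f_n'(0)|$. Hence $\int\log|\rho_0|\,d\nu_N\geq-o(1)$. The function $\log|\rho_0|$ is upper semicontinuous and bounded above, so
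\[ \int\log|\rho_0|\,d\nu\geq0. \]
In particular, it is $\nu$-integrable and all the $\rho_k$ are almost surely non-zero. Its Birkhoff limit is $\lim j^{-1}\log|b_j|\leq0$. As this limit has a non-negative mean, it vanishes almost surely. The backward Birkhoff averages have the same limit. If we set $b_{-j}=(\rho_{-1}\cdots\rho_{-j})^{-1}$, we thus obtain a random element $b$ of $\Omega$. Its law is $T$-invariant, and $F_b=\Phi_0$ is zero-free.

\emph{Conclusion.} By Lemma \ref{rigidity}, $|\rho_0|=1$ and $\rho_2=\rho_0$ hold $\nu$-almost surely. The open set
\[ U=\big\{\rho_0\neq0,\ \big||\rho_0|-1\big|+|\rho_2/\rho_0-1|<\varepsilon/2\big\} \]
therefore satisfies $\nu_N(U)\to1$. When $n,\dots,n-3$ are good, the point $(f_{n-k})_k$ has $\rho_0=a_{n-1}/a_n$ and $\rho_2=a_{n-3}/a_{n-2}$, so it belongs to $U$ exactly when $\Delta_n<\varepsilon/2$. This contradicts \eqref{counter}.

\paragraph{Proof of 2.}
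Recall that $u_n\to u$ in density if and only if $\{n : |u_n-u|>\eta\}$ has density zero for every $\eta>0$.

Assume that $x^{(n)}\to1$ in density. For every $\delta>0$, the growth condition of point (1) holds for large $N$. Hence $\Delta_n\to0$ in density. In particular, $|a_{n-j}/a_n|\to1$ in density for each fixed $j$. Given $\eta>0$, choose $J$ such that $(1+\eta)e^{57/\sqrt J}\leq1+2\eta$. For $n$ in a set of density one, \eqref{coeff} holds with $t=1+\eta$, and gives $|a_{n-j}/a_n|^{1/j}\leq1+2\eta$ for all $J\leq j\leq n$. It follows that $M_n\to1$ in density.

Conversely, assume that $\Delta_n\to0$ and $M_n\to1$ in density. Then
\[ |M_n-1|+\sum_{j\geq0}2^{-j}\min(1,\Delta_{n-j})\longrightarrow0 \]
along a set $S$ of density one. The $j$-th coefficient of $R_n$ is bounded by $M_n^j$, so the $R_n$, for large $n\in S$, form a normal family on $\DD$. The coefficients of any limit satisfy $b_0=1$, $|b_j|=1$ and $b_jb_{j+3}=b_{j+1}b_{j+2}$. Such a limit equals $(1+b_1z)/(1-b_2z^2)$, which has no zero in $\DD$. By Hurwitz's theorem, $\limsup_{n\in S}x^{(n)}\leq1$. On the other hand,
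\begin{equation}\label{product}
\liminf_{n\to\infty} x^{(n)}\geq\liminf_{n\to\infty}|a_0/a_n|^{1/n}\geq1.
\end{equation}
This proves point (2). For a sequence of the form \eqref{twisted}, we can take for $S$ the set of all positive integers, so that $x^{(n)}\to1$ in the usual sense.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stationary}]
\textbf{Proof of 1.} By stationarity, $z^nP_n(1/z)$ has the same law as $\sum_{j\leq n}a_{-j}z^j$. Almost surely, these polynomials converge locally uniformly on $\DD$ to $Q$, and $Q(0)\neq0$. Hurwitz's theorem gives the convergence of the point processes, and the convergence in distribution of $\max(1,x^{(n)})$ to $x^{(\infty)}$. We conclude with \eqref{product}.

\paragraph{Proof of 2.}
We only use that the $a_k$ are identically distributed, satisfy \eqref{moment}, and that $\PP(\Delta_n>\varepsilon)\geq\varepsilon$ for all $n$. Let $\delta$ be the constant associated with $\varepsilon/2$ in Theorem \ref{main}. The proportion of indices $1\leq n\leq N$ with $\Delta_n>\varepsilon$ has mean at least $\varepsilon$. It is therefore at least $\varepsilon/2$ with probability at least $\varepsilon/2$. The probability that $\max_{k\leq N}|a_k|\leq e^{\delta N}|a_0|$ tends to $1$. Theorem \ref{main} thus gives
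\begin{equation}\label{cesaro}
\liminf_{N\to\infty}\frac1N\sum_{n=1}^N\PP(x^{(n)}>1+\delta)\geq\frac{\varepsilon\delta}2.
\end{equation}
In the stationary case, point (1) and the portmanteau theorem yield $\PP(x^{(\infty)}\geq1+\delta)\geq\varepsilon\delta/2$. We take $c=\min(\delta,\varepsilon\delta/2)$.

\paragraph{Proof of 3.}
If $x^{(\infty)}=1$ almost surely, then $\Delta_3=0$ almost surely by point (2). By stationarity, the sequence is then of the form \eqref{twisted}. The converse was obtained at the end of the proof of Theorem \ref{main}.

\paragraph{Proof of 4.}
Let $b_k=a_{-k}/a_0$. Then $b$ is a random element of $\Omega$ with a $T$-invariant ergodic law, and
\[ a_0F_b(z)=Q(z), \qquad a_0G_b(z)=\sum_{k\geq0}a_{k+1}z^k. \]
Let $\Sigma(b)=\sum_{F_b(w)=0}\log(1/|w|)=\sum_{z\in\chi}\log|z|$. Assume that one of the two conclusions of point (4) fails. We claim that, for some $K$,
\begin{equation}\label{positive}
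\PP\big(A_K\cap\{\Sigma\leq K\}\big)>0.
\end{equation}

If $\EE\log^2(1+|a_0|)<\infty$, the Borel--Cantelli lemma shows that $b\in\bigcup_KA_K$ almost surely. In this case \eqref{positive} follows from $\PP(\Sigma<\infty)>0$.

Suppose now that the set $Z$ of those $b$ for which $F_b$ has finitely many zeros has positive probability. By Poincar\'e's recurrence theorem, for almost every $b\in Z$ there is $n\geq1$ with $T^nb\in Z$. Let $p(z)=\sum_{k<n}b_kz^k$. On some annulus $r_0<|z|<1$, none of the functions $p$, $F_b$ and $F_{T^nb}$ vanishes. By \eqref{forward}, $g=F_b/p$ is holomorphic there and omits $0$ and $1$. Let $s=(1+r_0)/2$. We apply \eqref{schottky} in the disks of center $s\zeta$ and radius $1-s$, for $\zeta\in\TT$, along the radius pointing to $\zeta$. Since $g$ is bounded on $s\TT$, we obtain $\log|g(z)|\leq C/(1-|z|)$ for $s\leq|z|<1$, with $C$ depending on $b$. A bound of the same form then holds for $F_b$ on $\DD$, so $b\in\bigcup_KA_K$ by Lemma \ref{growth}. As $\Sigma$ is finite on $Z$, we get \eqref{positive} again.

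On $\{\Sigma\leq K\}$, Jensen's formula gives
\[ \int\log^+|F_b(r\zeta)|\,dm(\zeta)\leq K+\int\log^-|F_b(r\zeta)|\,dm(\zeta). \]
By \eqref{positive}, Lemma \ref{logint} and monotone convergence, $F_b\in\Nev$ with positive probability. By ergodicity, this holds almost surely. Lemma \ref{reflection} shows that the function $f(z)=\sum_{k\geq0}a_{k+1}z^k$ almost surely satisfies
\[ f\in\Nev^+ \qquad\text{and}\qquad \zeta f(\zeta)=-Q(\bar\zeta)\quad\text{almost everywhere on }\TT. \]
On a Borel set of full probability, $(a_k)_{k\leq0}$ therefore determines the whole sequence. An injective Borel map between standard Borel spaces has a Borel inverse on its image, so $(a_k)$ is deterministic.

It remains to prove that $(a_k)$ is periodic if it takes its values in a finite set $V$. Let $d>0$ be a lower bound for the distances between distinct points of $V$. If $f_1\neq f_2$ are elements of $\Nev^+$ with coefficients in $V$, then $f_1-f_2=z^jf_3$ with $f_3\in\Nev^+$ and $|f_3(0)|\geq d$. By the convexity of $t\mapsto\log(1+e^t)$ and by \eqref{smirnov},
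\[ \int_\TT\log(1+|f_1-f_2|)\,dm\geq\log\left(1+\exp\int_\TT\log|f_3|\,dm\right)\geq\log(1+d). \]
Since $\mathcal L$ is separable, only countably many elements of $\Nev^+$ have their coefficients in $V$. The law of $(a_k)_{k\geq1}$ is thus purely atomic. It is also shift-invariant, so every atom is a periodic sequence, by Poincar\'e's recurrence theorem. By stationarity, $(a_k)_{k\in\ZZ}$ is almost surely periodic. In both cases we have contradicted the assumption of point (4).
\end{proof}

\begin{proof}[Proof of Corollary \ref{four}]
If any four consecutive coefficients are independent, all the $\Delta_n$, $n\geq3$, have the same law. They are not almost surely zero, since otherwise $a_3=a_1a_2/a_0$ would be independent of itself, hence constant. If $|a_0|$ is not constant and any two consecutive coefficients are independent, the same argument applies to the first term of $\Delta_n$. In both cases there is $\varepsilon>0$ such that $\PP(\Delta_n>\varepsilon)\geq\varepsilon$ for all $n$, and point (1) follows from \eqref{cesaro}.

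For point (2), take \eqref{twisted} with independent uniform signs $u,v,\lambda$. The shift acts by $(u,v,\lambda)\mapsto(v,u\lambda,\lambda)$, which preserves their joint law. The sequence is therefore stationary, and the variables $(a_0,a_1,a_2)=(u,v,u\lambda)$ are independent.
\end{proof}

\section{Comments}

The exceptional set of density zero in Theorem \ref{main} is necessary. For $a_n=2^{\lfloor\sqrt n\rfloor}$, the Enestr\"om--Kakeya theorem gives $x^{(n)}\leq1$, so that $x^{(n)}\to1$ along all integers. Yet $\Delta_n\geq1/2$ whenever $n$ is a square. The condition on $M_n$ cannot be dropped either. If $a_{k^2}=2^k$ and all other coefficients equal $1$, then $\Delta_n\to0$ in density, but $M_n\geq\sqrt2$ whenever $n$ is not a square.

The heavy tail found in \cite{But} also needs little independence. In the stationary case, let $t\geq1$. If $x^{(\infty)}\leq t$ both for $(a_k)$ and for $(a_{k-1})$, then Lemma \ref{growth} applies to $Q(z/t)/a_0$. Hence
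\[ \PP(x^{(\infty)}>t)\geq\tfrac12\,\PP\big(|a_{-1}|>e^{57}t\,|a_0|\big). \]
For the limit variable, this gives a bound of the same form as in \cite{But} as soon as $a_{-1}$ and $a_0$ are independent.

Outside the family \eqref{twisted}, a stationary sequence has outliers with positive probability, but not always with probability one. Let $|\omega|=1$ and $a_k=1+\xi\omega^k$, where $0<|\xi|<1$ and $\omega\xi$ has the same law as $\xi$. Then
\[ Q(z)=\frac{a_0-a_1\bar\omega z}{(1-z)(1-\bar\omega z)}, \qquad x^{(\infty)}=\max\big(1,|a_1/a_0|\big). \]
If $\omega$ is not a root of unity and $\xi$ is uniform on a circle centered at $0$, the sequence is ergodic and aperiodic. It has one outlier with probability $1/2$, and none otherwise. Aperiodicity alone is therefore not enough in point (4) of Theorem \ref{stationary}. For $\omega=i$ and $\xi$ uniform on the four points $(\pm1\pm i)/4$, the probability of an outlier is $1/4$.

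Two questions remain open. We do not know whether, for a stationary sequence satisfying \eqref{moment}, $Q$ is almost surely rational on the event that $\chi$ is finite. We also do not know whether $\delta$ can be taken to be a power of $\varepsilon$ in Theorem \ref{main}.

\end{document}
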